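# The Price of Debugging a Partial World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial world model predicts only what afforded actions do to a few abstract features. A large model can propose many such models, and an agent must then learn from experience which to trust. How much experience does this take? We determine the answer up to a constant factor in the exponent. Suppose one of $N$ candidates is exactly correct, and the environment has horizon $H$, $A$ actions and coverability $C$. Over a broad range of parameters, reaching accuracy $\varepsilon$ takes

$$\exp\Big(\Theta\big(\sqrt{H\,\log A\,\log(C/\varepsilon)}\big)\Big)$$

episodes, up to a factor $\log^2N$. Full world models need only polynomially many. The lower bound holds for candidates with two abstract states per step and one affordance, even if the correct candidate also supplies the optimal action-value function $Q^\star$. Hence $Q^\star$-realizability and coverability do not suffice for sample-efficient online reinforcement learning, although they suffice with resets. Polynomial cost returns when intents succeed reliably enough.

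## 1. Introduction

Partial models are attractive because most of the world is irrelevant to what an agent can do (Talvitie & Singh, 2008). Affordances specify which part to keep: the actions that achieve their intended outcomes (Khetarpal et al., 2020). Khetarpal et al. (2026) propose large language models as a source of such models. They show that competent agents encode partial models and that restricting search to afforded actions speeds it up. They also suggest that an agent can debug the language model's predictions for itself. We study that step.

Testing $N$ candidates one at a time costs a multiple of $N$, which is useless when the candidates are all the descriptions a language model might write. We want the cost to grow with $\log N$. Without assumptions this takes exponentially many episodes, because a reward can hide at one leaf of a tree (Krishnamurthy et al., 2016). The standard condition that excludes such examples is bounded *coverability* (Xie et al., 2023).

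Under coverability, a class containing $Q^\star$ can be learned with polynomially many samples, provided one also has Bellman completeness (Xie et al., 2023), realizable density ratios (Amortila et al., 2024), or resets (Mhammedi et al., 2024). To our knowledge, it has remained open whether any such addition is needed. We show that one is, and we quantify the cost of doing without it. Our contributions are:

1. **A lower bound.** Debugging can take $\exp(\Omega(\sqrt{H\log A\log(C/\varepsilon)}))$ episodes, even when one candidate is exact, plans optimally and comes with $Q^\star$ (Theorem 1).
2. **A matching learner.** It needs only that one candidate does not overstate the value of its own plan (Theorem 2).
3. **A role for reliable intents.** The cost is polynomial if intents fail with probability at most $\varepsilon^2/(64CH^2)$ (Theorem 3). Failure probability $C^{-1/32}$ can already incur the full lower bound.

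## 2. Preliminaries

**Problem Setting.** The environment is a Markov decision process with disjoint countable layers of states $\mathcal X_1=\{x_1\},\dots,\mathcal X_{H+1}$, a set of $A\ge2$ actions, and transition kernel $P$. Each episode ends with an observed reward $r(x_{H+1})\in[0,1]$. Policies may be randomized and history dependent. We write $J(\pi)$ for the expected reward of $\pi$, and $d^\pi(x)$ for the probability that it visits $x$.

The learner knows neither $P$ nor $r$. It runs episodes from $x_1$, observing each state, and then outputs a policy. Its computation is unrestricted.

**Partial Models.** We combine state abstraction with affordances.

**Definition 1** (Partial world model). *A partial world model consists of an encoder $\phi$ into a finite layered set $\mathcal Y$, a finite affordance set $\mathcal{AF}\subseteq\mathcal Y\times\mathcal O$, a controller $g(x,o)$ that turns an abstract action $o\in\mathcal O$ into an action, predictions $\hat P(\cdot\mid y,o)$ for $(y,o)\in\mathcal{AF}$, and a reward $\hat r\in[0,1]$ on the last layer.*

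Planning in the model gives $\hat V=\hat r$ on the last layer and

$$\hat V(y)=\max_{o:(y,o)\in\mathcal{AF}}\sum_{y'}\hat P(y'\mid y,o)\hat V(y')$$

elsewhere, with $\max\emptyset=0$. We call $\hat V(\phi(x_1))$ the model's *promise*.

**Definition 2** ($\zeta$-correct model). *The model is $\zeta$-correct if $r=\hat r\circ\phi$ and, whenever $(\phi(x),o)\in\mathcal{AF}$, the law of $\phi(x')$ for $x'\sim P(\cdot\mid x,g(x,o))$ is within total variation $\zeta$ of $\hat P(\cdot\mid\phi(x),o)$. It is exact if $\zeta=0$.*

This corresponds to an intent being satisfied to degree $\zeta$ in Khetarpal et al. (2026). A model has *deterministic intents* if every prediction is a point mass.

**Definition 3** (Coverability; Xie et al., 2023). *Let $\nu(x)=\sup_\pi d^\pi(x)$. The coverability is $\max_h\sum_{x\in\mathcal X_h}\nu(x)$.*

The version defined on state-action pairs is larger by at most a factor $A$. Our learners are given an upper bound $C$ on the coverability.

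## 3. A Framework for Debugging

One notion covers partial models and value functions together.

**Definition 4** (Sound hypothesis). *A hypothesis is a deterministic Markov policy $\pi_i$ with a function $V_i$ from states to $[0,1]$. On the last layer we set $V_i=r$, which the learner observes. Its residual is*

$$e_i(x)=V_i(x)-\mathbb E\,[V_i(x')\mid x,\pi_i(x)].$$

*The hypothesis is sound if $e_i\le0$ everywhere.*

A partial model induces the hypothesis $V_i=\hat V\circ\phi$ whose policy executes the model's plan, acting arbitrarily where nothing is afforded. An exact model induces a sound hypothesis. A candidate action-value function $Q_i$ induces its greedy policy and $V_i=\max_aQ_i(\cdot,a)$, which is sound when $Q_i=Q^\star$.

**Definition 5** (Debugging). *The learner receives $N$ hypotheses, of which an unknown one, $i^\star$, is sound. It must output a policy $\pi$ with $J(\pi)\ge V_{i^\star}(x_1)-\varepsilon$.*

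The learner need not identify $i^\star$, and its policy need not belong to any candidate.

## 4. Theoretical Analysis

Write

$$\Phi=\sqrt{H\,\ln A\,\ln(C/\varepsilon)}.$$

This is the geometric mean of $\ln(A^H)$ and $\ln(C/\varepsilon)$.

### 4.1 Exact Partial Models and Coverage Do Not Enable Efficient Learning

**Theorem 1** (Lower bound). *Let $C\ge2$ and $0<\varepsilon\le1/4$ satisfy*

$$(AH)^{c}\le C/\varepsilon\le A^{H/c},\qquad c=10^4,\tag{1}$$

*and let $N\ge e^\Phi$. There are a finite state space, partial world models $M_1,\dots,M_N$, functions $Q_1,\dots,Q_N$, and a family of environments with the following properties.*

1. *Each $M_j$ has at most two abstract states per layer and one abstract action.*
2. *Every environment in the family has coverability at most $C$.*
3. *In every environment there is an $i$ such that $M_i$ is exact, its promise is the optimal value, and $Q_i=Q^\star$.*
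4. *For every learner that uses at most $e^{\Phi/112}$ episodes, there is an environment in which its output is $\varepsilon$-optimal with probability less than $1/2$.*

The proof is in Appendix A.1. For example, take $A=2$, $\varepsilon=1/4$ and $C$ polynomial in $H$. Then $\exp(\Omega(\sqrt{H\log H}))$ episodes are needed for a class with $\log N=O(\sqrt{H\log H})$. This is a fixed power of $N$, so no learner is more than polynomially better than testing the candidates one by one. The same bound holds with $C=2$ and inverse-polynomial $\varepsilon$.

### 4.2 Blockwise Tests Match the Lower Bound

**Theorem 2** (Upper bound). *For all $A,H,C,N$ and $\varepsilon,\alpha\in(0,1)$, the debugging problem can be solved with probability $1-\alpha$ using*

$$\mathrm{poly}(A,H,1/\varepsilon)\;\exp\Big(6\sqrt{H\ln A\,\ln(4CH/\varepsilon)}\Big)\;\log^2(2N/\alpha)$$

*episodes.*

The proof is in Appendix A.2. The learner cuts the horizon into blocks of length $\ell$. In each block it follows a random candidate among those that promise most at the current state. Testing every candidate on a block costs a power of $A^\ell$. Changing candidate between blocks costs a power of $CH/\varepsilon$, however long the blocks are. Balancing $A^\ell$ against $(CH/\varepsilon)^{H/\ell}$ gives the bound.

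Under (1), each of $A$, $H$ and $1/\varepsilon$ is at most $C/\varepsilon\le e^\Phi$. The two theorems therefore match.

**Corollary.** *Under the conditions of Theorem 1, and for $N\le\exp(e^\Phi)$, the minimax number of episodes is $\exp(\Theta(\Phi))$. This holds both for debugging a class that contains an exact partial model and for online reinforcement learning with a class that contains $Q^\star$.*

### 4.3 Reliable Intents Restore Polynomial Cost

**Theorem 3** (Polynomial cases). *In each case below, $\mathrm{poly}(A,H,C,1/\varepsilon)\log^2(2N/\alpha)$ transitions suffice to obtain $J(\pi)\ge V_{i^\star}(x_1)-\varepsilon$ with probability $1-\alpha$.*

1. *Candidate $i^\star$ is a $\zeta$-correct partial model with deterministic intents, and $\zeta\le\varepsilon^2/(64CH^2)$.*
2. *Hypothesis $i^\star$ is sound, and the learner can reset to states it has visited.*
3. *The candidates are full models $(P_i,r_i)$ with their optimal policies and values, and $(P_{i^\star},r_{i^\star})=(P,r)$.*

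The proof is in Appendix A.3. Cases 2 and 3 are essentially known (Mhammedi et al., 2024; Sun et al., 2019; Xie et al., 2023). We include them to make the separations self-contained.

Case 1 cannot be extended to failure probability $C^{-1/32}$. For $\varepsilon=1/4$, the lower bound of Theorem 1 also holds for deterministic intents that are $C^{-1/32}$-correct.

## 5. Illustration: A False Affordance That Passes Every Short Test

We describe the hard environment informally. Each candidate watches its own *lock*. A lit lock displays a pointer to one of $n$ choices, and the candidate claims that following the pointer keeps the lock lit until a final reward. One lock is genuine. The others are decoys whose fate does not depend on the agent at all.

For each decoy, nature marks a random set of choices at each move, and the pointer always indicates a marked choice. The decoy is lit when the last choice was marked. Following its pointer therefore appears to work. The decoys remember only the last choice, so coverability stays small however many there are.

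In most blocks the pointer is the only marked choice, and the decoy then almost always dies at the end of the block. In rare blocks many choices are marked, and it almost always survives. A decoy that is found lit *by luck* is very likely to be in a rare block. Conditional on being lit, it seems as safe as the genuine lock. Polynomial interpolation makes this resemblance exact.

The resemblance breaks only when the agent keeps one lock lit for a whole block, and an episode can do that for only a tiny fraction of the locks. Almost all locks die in almost all episodes, including the genuine one. The learner is left to try the candidates nearly one at a time.

## 6. Related Work

Richens et al. (2025) show that a world model can be extracted from a sufficiently general agent. Khetarpal et al. (2026), Cifuentes (2026) and Nayebi (2026) extend this to affordances, stochastic policies and partial observability. These results begin with a competent agent. We study the cost of becoming competent when given candidate models.

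The closest work is the line on coverability cited in the introduction. Mhammedi et al. (2024) use exactly $Q^\star$-realizability and coverability, together with resets. Theorem 1 shows that the resets cannot be removed. Sun et al. (2019) separate model-based from model-free learning in factored environments. Wang et al. (2021) separate online from generative access for linear $Q^\star$ with a gap. Neither separation is under bounded coverability.

Earlier lower bounds under coverage concern offline data (Foster et al., 2022; Jia et al., 2024) or policy classes without value functions (Krishnamurthy et al., 2025). Our learner explores freely and has a class containing $Q^\star$.

Several tools are borrowed. Hiding a latent variable behind a random partition of a large state space is used by Foster et al. (2022) and Jia et al. (2024). Our coverability count follows the argument of Xie et al. (2023) for exogenous noise. Matching moments of a hidden parameter is a standard lower-bound method in statistics (Wu & Yang, 2016). The learner combines elimination by average Bellman error (Jiang et al., 2017) with halving (Littlestone, 1988). The new ingredients are the decoy construction and the capped weights that grow from block to block.

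## 7. Discussion

A partial model saves the cost of describing the whole world, but it can be much harder to check. An episode supplies one successor for each state, so errors of opposite sign can cancel on the available data and still accumulate under the candidate's own plan. Full models, resets and reliable intents each let the learner measure the positive part of the error, which prevents this cancellation. This gives a statistical reason to define affordances by intents that almost always succeed.

The results are worst case. The hard environment is synthetic and very large, the constants are not optimized, and our learners enumerate the candidates. We also do not settle the complexity when the correct candidate predicts the abstract transition under *every* action. That case includes the exogenous block MDPs of Efroni et al. (2022). Theorem 2 applies there, but Theorem 1 does not.

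## References

- Amortila, Foster, Jiang, Sekhari, Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
- Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.
- Efroni, Misra, Krishnamurthy, Agarwal, Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.
- Foster, Krishnamurthy, Simchi-Levi, Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- Jia, Rakhlin, Sekhari, Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Khetarpal, Ahmed, Comanici, Abel, Precup. What can I do here? A theory of affordances in reinforcement learning. ICML, 2020.
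- Khetarpal, Comanici, Richens, Shar, Xia, Orseau, Faust, Precup. Affordances enable partial world modeling with LLMs. arXiv:2602.10390, 2026.
- Krishnamurthy, Agarwal, Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Mhammedi, Foster, Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
- Nayebi. What capable agents must know. arXiv:2603.02491, 2026.
- Richens, Abel, Bellot, Everitt. General agents contain world models. ICML, 2025.
- Sun, Jiang, Krishnamurthy, Agarwal, Langford. Model-based RL in contextual decision processes. COLT, 2019.
- Talvitie, Singh. Simple local models for complex dynamical systems. NeurIPS, 2008.
- Wang, Wang, Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
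- Wu, Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
- Xie, Foster, Bai, Jiang, Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

# Appendix

## A. Theoretical Derivations

### A.1 Proof of Theorem 1

**Setup.** Put $D=C/\varepsilon$. Let $n=A^d$ be the largest power of $A$ with $n^2\le D/32$, and let $\ell=\lfloor\sqrt{H/(3d)}\rfloor$. Condition (1) gives $n\ge D^{1/4}$ and $1\le d\le H/(2c)$. Consequently

$$\ell\ge80,\qquad 48\ell^2\le16H\le n^{1/8},\qquad \Phi/7\le\ell\ln n\le\Phi.\tag{2}$$

Define

$$p=n^{-1/4},\qquad\delta=2\ell n^{-1/4},\qquad\lambda_s=s^2n^{-1/2}\ \ (0\le s\le\ell),\qquad\Lambda=\lambda_\ell.$$

By (2), $\ell\delta\le n^{-1/8}\le1/4$ and $1/n\le\Lambda\le n^{-3/8}/2$. A *regime* is a random variable $\lambda$ that equals $0$ with probability $1-p$ and each of $\lambda_1,\dots,\lambda_\ell$ with probability $p/\ell$.

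**Lemma 1.** *There is a function $f:\{\lambda_0,\dots,\lambda_\ell\}\to[0,1]$ with $f(0)=1$ such that, for every polynomial $q$ of degree less than $\ell$,*

$$\mathbb E\big[(1+n\lambda)\,q(\lambda)\,(f(\lambda)-\delta)\big]=0.$$

*Proof.* Lagrange interpolation gives $q(0)=\sum_{s=1}^\ell w_sq(\lambda_s)$, where

$$w_s=\prod_{\substack{1\le t\le\ell\\t\ne s}}\frac{t^2}{t^2-s^2},\qquad|w_s|=\frac{2(\ell!)^2}{(\ell-s)!\,(\ell+s)!}\le2.$$

For $s\ge1$ set

$$f(\lambda_s)=\delta-\frac{(1-p)(1-\delta)\,w_s}{(p/\ell)(1+n\lambda_s)}.$$

The fraction has absolute value at most $2\ell/(p\sqrt n)=\delta$, so $f(\lambda_s)\in[0,2\delta]$. The expectation equals $(1-p)(1-\delta)\big[q(0)-\sum_sw_sq(\lambda_s)\big]=0$. ∎

Let $\kappa=(1-1/n)/(1+\Lambda)$. Starting from $u_\ell=1$ and $m_\ell=0$, define for $k=\ell,\dots,1$

$$u_{k-1}=(1-\delta)u_k+\delta m_k,\qquad m_{k-1}=u_{k-1}-\kappa^\ell(u_{k-1}-m_k),\qquad\gamma_k=m_k/u_k.$$

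By induction, $0\le m_k\le m_{k-1}\le u_{k-1}\le u_k\le1$. Also $u_k\ge1-\ell\delta$, and $m_{k-1}-m_k\le\ell(1-\kappa)\le2\ell\Lambda$. Hence

$$u_k\ge3/4,\qquad0\le\gamma_k\le\min\{1,3\ell^2\Lambda\}.\tag{3}$$

**Locks.** A lock runs for $\ell$ blocks. Each block has a fresh independent regime $\lambda$ and consists of $\ell$ *moves* followed by a *checkpoint*. The lock's status is *lit*, *dark*, *flooded* or *dead*, and it starts lit. At the start, and after each move or checkpoint, a lit or flooded lock displays a fresh uniform pointer $b\in[n]$.

In a move the agent makes a choice $a\in[n]$. Flooded and dead locks keep their status. The other transition probabilities are the following entries divided by $1+\Lambda$.

| From | To lit | To dark | To flooded |
|---|---|---|---|
| lit, $a=b$ | $1+\lambda$ | $0$ | $\Lambda-\lambda$ |
| lit, $a\ne b$ | $\lambda$ | $1$ | $\Lambda-\lambda$ |
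| dark | $\lambda+1/n$ | $1-1/n$ | $\Lambda-\lambda$ |

Flooding makes the middle column independent of $\lambda$, which will make $Q^\star$ independent of $\lambda$.

At checkpoint $k$, a dead lock stays dead. Any other lock is *tested* with the following probability, which is the only difference between the two kinds of lock.

| Kind | Lit | Dark | Flooded |
|---|---|---|---|
| genuine | $\delta$ | $f(\lambda)$ | $\delta$ |
| decoy | $f(\lambda)$ | $f(\lambda)$ | $\delta$ |

A tested lock becomes lit with probability $\gamma_k$ and dead otherwise. An untested dark lock stays dark. An untested lit or flooded lock becomes lit.

**Environments.** An episode begins with idle steps and then a lottery, which is won with probability $4\varepsilon$. Losing leads along a chain of dummy states to reward $0$.

Winning starts $N$ locks. They receive the same choices and use independent randomness. A move takes $d$ steps, in which the agent types the base-$A$ digits of its choice. A checkpoint takes one step. Since $1+\ell(\ell d+1)\le3\ell^2d\le H$, the number of idle steps can be chosen to make the horizon $H$. Actions matter only during moves.

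In environment $i\in[N]$, lock $i$ is genuine and the others are decoys. The reward is $1$ if lock $i$ ends lit, and $0$ otherwise. In the auxiliary environment $0$, all locks are decoys and the reward is $0$.

While the locks run, the state consists of the time, all statuses and displayed pointers, the digits typed in the current move, and a *tag*. Fix an integer $R$, chosen below, and a bijection

$$\Pi:\{\lambda_0,\dots,\lambda_\ell\}^N\times[R]\to[(\ell+1)^NR].$$

The tag is $\Pi(\boldsymbol\lambda,\iota)$, where $\boldsymbol\lambda$ lists the current regimes and $\iota\in[R]$ is a fresh uniform index. The tag determines the regimes, so this is a fully observed Markov decision process. Our family consists of all pairs $(i,\Pi)$ with $i\ge1$.

**Candidates.** Model $M_j$ calls a state *good* if it precedes the lottery, or if lock $j$ is lit or flooded and the typed digits form a prefix of its pointer. All other states are *bad*.

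The only abstract action is afforded at good states. It types the next digit of pointer $j$ during a move, and takes a fixed action otherwise. The model predicts that good stays good with probability $4\varepsilon$ at the lottery, $1-\delta(1-\gamma_k)$ at checkpoint $k$, and $1$ at other steps. Its reward is the indicator of good. By construction, $M_i$ is exact in every environment $(i,\Pi)$.

**Lemma 2.** *In environment $(i,\Pi)$, the function $Q^\star$ does not depend on the tag or on $\Pi$. The optimal value and the promise of $M_i$ both equal $4\varepsilon u_0\ge3\varepsilon$.*

*Proof.* Only lock $i$ affects the reward, and a dead lock has value $0$. We show by backward induction that after checkpoint $k$ (or at the start, for $k=0$), lit has value $u_k$ and dark has value $m_k$, in every regime. This holds for $k=\ell$.

Assume it for $k$. A test at checkpoint $k$ is worth $\gamma_ku_k=m_k$. Just before that checkpoint, dark is therefore worth $m_k$ whatever $f(\lambda)$ is. Lit and flooded are both worth $(1-\delta)u_k+\delta m_k=u_{k-1}$.

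Now induct on the number $t$ of moves left in the block. Flooded is worth $u_{k-1}$ under every choice, and so is lit under $a=b$. By the middle column of the first table, the other action values are

$$u_{k-1}-\frac{\kappa^{t-1}(u_{k-1}-m_k)}{1+\Lambda}\quad(\text{lit},\ a\ne b),\qquad u_{k-1}-\kappa^t(u_{k-1}-m_k)\quad(\text{dark}).$$

None of these depends on $\lambda$, and following the pointer is optimal. Taking $t=\ell$ completes the induction. The value of typing a digit is the maximum of these quantities over its completions.

Finally, $1-\delta(1-\gamma_k)=u_{k-1}/u_k$, so the promise of $M_i$ is $4\varepsilon u_0$. ∎

Let $Q_i$ be this function. Properties 1 and 3 of the theorem now hold.

**Drawing the randomness in advance.** For each lock, independently of the others, draw all its regimes and all its pointers, including those that will not be displayed. For each move $t$ also draw:

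- a flood coin with probability $(\Lambda-\lambda)/(1+\Lambda)$;
- a set $G_t\subseteq[n]$ containing the pointer that precedes the move, and each other element independently with probability $\lambda/(1+\lambda)$.

A lit or dark lock floods if the coin says so. Otherwise it becomes lit exactly when the choice $a_t$ lies in $G_t$, and dark when it does not. For each checkpoint, draw two uniform variables to decide the test and its outcome. Let $\xi$ collect all these variables and the tag indices.

This reproduces the first table under every policy, even one that knows the regimes. For a lit lock this is immediate. For a dark lock, the pointer is not displayed and has affected nothing so far. The lock therefore becomes lit with probability

$$\frac{1+\lambda}{1+\Lambda}\Big(\frac1n+\Big(1-\frac1n\Big)\frac{\lambda}{1+\lambda}\Big)=\frac{\lambda+1/n}{1+\Lambda}.$$

**Lemma 3.** *Every environment $(i,\Pi)$ has coverability at most $C$.*

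*Proof.* A decoy has the same flood and test probabilities when lit as when dark. Thus $\xi$ alone determines when it floods, is tested and dies. Its status at any time is determined by $\xi$ and the last completed choice.

Given $\xi$ and a lottery win, the state at time $h$ is therefore determined by the last completed choice, the typed prefix, and the status of lock $i$. It lies in a set $S_h(\xi)$ of size at most $4n^2$ that does not depend on the policy. For states after a win, $\nu(x)\le4\varepsilon\,\mathbb P(x\in S_h(\xi))$. Including the idle or dummy state,

$$\sum_{x\in\mathcal X_h}\nu(x)\le1+16\varepsilon n^2\le1+C/2\le C.\qquad∎$$

Say that a lock is *exposed* in an episode if the lottery is won and at least one of the following holds: the lock is not dead at the end, or it is lit after each of the $\ell$ moves of some block.

**Lemma 4.** *In environment $0$, under any policy, the expected fraction of exposed locks in an episode is at most $\beta=3n^{-\ell/8}$.*

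*Proof.* Since $f(0)=1$, a decoy can survive a block only if its regime is nonzero, it floods, or it passes the test. By (2) and (3), this has conditional probability at most

$$p+\ell\Lambda+3\ell^2\Lambda\le n^{-1/8}.$$

It survives all blocks with probability at most $n^{-\ell/8}$.

Fix a block. For $\mathbf a\in[n]^\ell$, let $Y_{\mathbf a}$ count the locks with $a_t\in G_t$ at every move of that block. It is a sum of $N$ independent indicators, each with mean at most $\theta=(1/n+\Lambda)^\ell\le n^{-3\ell/8}$. Jensen's inequality gives

$$\exp\big(\mathbb E\max_{\mathbf a}Y_{\mathbf a}\big)\le\sum_{\mathbf a}\mathbb E\,e^{Y_{\mathbf a}}\le n^\ell e^{2N\theta}.$$

However the policy adapts, at most $\max_{\mathbf a}Y_{\mathbf a}$ locks are lit after every move of the block. Since $N\ge n^\ell$, the expected exposed fraction is at most

$$n^{-\ell/8}+\ell\big(2n^{-3\ell/8}+\ell n^{-\ell}\ln n\big)\le3n^{-\ell/8}.\qquad∎$$

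**Lemma 5.** *Consider a learner that does not see tags. Every tag-free transcript in which lock $i$ is never exposed has the same probability in environments $i$ and $0$.*

*Proof.* All rewards in such a transcript are $0$ in both environments. The learner's actions depend only on visible quantities. After summing over regimes, the probability is a product of action probabilities, lottery probabilities, pointer factors $1/n$, and one status factor for each lock and block.

A status factor can differ between the environments only for lock $i$, in a block where it is lit just before the checkpoint. It was then never flooded or dead in that block. As it is not exposed, it was dark after some move, so the block contains a move from dark to lit.

Every entry of the first table is affine in $\lambda$, and the dark-to-lit entry is $(1+n\lambda)/n$. The likelihood of the block's $\ell$ moves is therefore $(1+n\lambda)q(\lambda)$ with $\deg q<\ell$. The probability of the checkpoint outcome is affine in the test probability, with coefficients independent of $\lambda$. The two status factors thus differ by a multiple of

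$$\mathbb E[(1+n\lambda)q(\lambda)(f(\lambda)-\delta)],$$

which is zero by Lemma 1. ∎

**Completing the proof.** We may assume that the learner uses exactly $E=\lfloor e^{\Phi/112}\rfloor\le n^{\ell/16}$ episodes. Run its output policy as episode $E+1$.

First suppose that it does not see tags. By Lemma 4, there is an $i$ whose lock is exposed at some point in these episodes with probability at most $(E+1)\beta$ in environment $0$. By Lemma 5, the probability is the same in environment $i$. A reward requires exposure, so the expected reward of the last episode is at most

$$(E+1)\beta\le6n^{-\ell/16}\le6n^{-5}<1/D\le\varepsilon/2.\tag{4}$$

Now restore the tags and draw $\Pi$ uniformly. At most $T=(E+1)(H+1)$ tags are generated. Sampling their indices without replacement changes the law of the whole experiment by at most $T^2/R$ in total variation. Choose $R\ge2T^2/\varepsilon$.

After this change, $\Pi$ is never evaluated twice at the same argument. Each tag is then uniform among the unused tags, conditionally on the regimes and the entire past. A learner without tags can simulate these tags itself, so (4) applies to the changed experiment.

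Hence for some $i$, the output policy has expected value less than $\varepsilon$ on average over $\Pi$, and therefore for some fixed $\Pi$. By Lemma 2, an $\varepsilon$-optimal policy has value at least $2\varepsilon$. The learner outputs one with probability less than $1/2$. ∎

**Deterministic intents.** When $\varepsilon=1/4$, the lottery is always won. Replace every prediction by "good stays good". Then $M_i$ has promise $1$ and is $\delta$-correct, with $\delta\le n^{-1/8}\le C^{-1/32}$. The lower bound is unchanged, as claimed in Section 4.3.

### A.2 Proof of Theorem 2

Write $\operatorname{avg}$ for the uniform average over a set $I\subseteq[N]$ of hypotheses. We use coverability only through the following fact. For a law $d$ on a layer and $\eta>0$, call $x$ *rare* if $d(x)<\eta\nu(x)/C$. Then

$$d(\text{rare states})\le\eta,\qquad\nu(x)\le(C/\eta)\,d(x)\ \text{ at all other states.}\tag{5}$$

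**Lemma 6** (Elimination). *Let $0<\tau\le1\le W$. Suppose each nonempty $I\subseteq[N]$ has a policy $\sigma_I$ that the learner can run, and scores $z_i\le W$ for $i\in I$, such that:*

- *(a) $z_{i^\star}\le\tau$ whenever $i^\star\in I$;*
- *(b) $\operatorname{avg}z_i\le4\tau$ implies $J(\sigma_I)\ge\operatorname{avg}V_i(x_1)-\varepsilon/2$.*

*Then a policy of value at least $V_{i^\star}(x_1)-\varepsilon$ can be found in $O(W\log(2N)/(\varepsilon\tau))$ rounds, each of which estimates the scores of one set $I$ to accuracy $\tau$.*

*Proof.* Group the hypotheses by $\lfloor2V_i(x_1)/\varepsilon\rfloor$, giving at most $3/\varepsilon$ groups. In each round, let $I$ be the survivors of the highest nonempty group. Remove those whose estimated score exceeds $2\tau$. If the removed fraction is less than $\tau/W$, stop and output $\sigma_I$.

By (a), $i^\star$ is never removed. Every member of $I$ therefore has $V_i(x_1)\ge V_{i^\star}(x_1)-\varepsilon/2$. On stopping, $\operatorname{avg}z_i\le3\tau+(\tau/W)W=4\tau$, so (b) applies. Every other round shrinks a group by a factor of at most $1-\tau/W$, which can happen at most $1+(W/\tau)\ln N$ times per group. ∎

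**The policy.** Fix a block length $\ell\le H$. Choose times $1=t_1<\dots<t_{K+1}=H+1$ with gaps at most $\ell$, where $K=\lceil H/\ell\rceil$. Put $\eta=\varepsilon/(4K)$ and $B_k=(C/\eta)^{k-1}$. For $x\in\mathcal X_{t_k}$ define

$$U_k(x)=\max\big\{\operatorname{avg}w_iV_i(x):\ 0\le w_i\le B_k,\ \operatorname{avg}w_i=1\big\},\tag{6}$$

and let $w^k(x)$ be a maximizer. Note that $U_1(x_1)=\operatorname{avg}V_i(x_1)$ and $U_{K+1}=r$.

At time $t_k$ in state $x$, the policy $\sigma_I$ draws $i$ with probability $w_i^k(x)/|I|$ and follows $\pi_i$ until $t_{k+1}$. Let $d_k$ be its state distribution at time $t_k$. Let $P_i^k(x'\mid x)$ be the transition law of $\pi_i$ across block $k$.

**The scores.** Define

$$z_i=\sum_{k=1}^K\sum_xd_k(x)\,w_i^k(x)\Big[V_i(x)-\sum_{x'}P_i^k(x'\mid x)V_i(x')\Big].$$

Each bracket is an expected sum of residuals of hypothesis $i$. Soundness gives $z_{i^\star}\le0$, which proves (a).

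For (b), set

$$a_i(x')=\sum_xd_k(x)\,w_i^k(x)\,P_i^k(x'\mid x).$$

Then $\operatorname{avg}a_i=d_{k+1}$. Following $\sigma_I$ until $t_k$ and then $\pi_i$ is a policy, so $a_i(x')\le B_k\nu(x')$.

Suppose $x'$ is not rare for $d_{k+1}$ and $d_{k+1}(x')>0$. By (5), the weights $a_i(x')/d_{k+1}(x')$ are at most $B_{k+1}$, and they average to $1$. They are feasible in (6). The rare states contribute at most $\eta$, so

$$\operatorname{avg}\sum_{x'}a_i(x')V_i(x')\le\mathbb E_{d_{k+1}}U_{k+1}+\eta.$$

Summing over blocks gives

$$\operatorname{avg}z_i\ge\sum_{k=1}^K\big(\mathbb E_{d_k}U_k-\mathbb E_{d_{k+1}}U_{k+1}-\eta\big)=\operatorname{avg}V_i(x_1)-J(\sigma_I)-\varepsilon/4.$$

Thus (b) holds with $\tau=\varepsilon/16$.

**Estimation.** For each $k$, run one episode that follows $\sigma_I$ until $t_k$ and then acts uniformly. For every $i\in I$, record

$$A^{t_{k+1}-t_k}\;\mathbf 1\{\text{the actions in block }k\text{ agree with }\pi_i\}\;w_i^k(x_{t_k})\,\big(V_i(x_{t_k})-V_i(x_{t_{k+1}})\big).$$

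The sum over $k$ is an unbiased estimate of $z_i$, bounded in absolute value by $W=KB_KA^\ell$.

Let $L$ be the bound on rounds in Lemma 6. By Hoeffding's inequality and a union bound, $O((W/\tau)^2\log(2NL/\alpha))$ fresh repetitions per round make all estimates accurate with probability $1-\alpha$. In total the learner uses

$$O\big(HW^3\varepsilon^{-4}\log(2N)\log(2NL/\alpha)\big)$$

episodes.

Finally, put $D'=4CH/\varepsilon$ and $\ell=\min\{H,\lceil\sqrt{H\ln D'/\ln A}\,\rceil\}$. Both $(K-1)\ln D'$ and $(\ell-1)\ln A$ are at most $\sqrt{H\ln A\ln D'}$. Hence

$$W\le HA\exp\big(2\sqrt{H\ln A\ln D'}\big).$$

If $K>1$ then $\ln D'<H\ln A$, and if $K=1$ then $W=A^H$. In both cases $\ln W=O(H\ln A)$, so the factor $\log L$ is absorbed in $\mathrm{poly}(A,H,1/\varepsilon)$. ∎

### A.3 Proof of Theorem 3

Let $\sigma_I$ draw $i\in I$ uniformly and follow $\pi_i$ for the whole episode. Write $d_h$ for its state distribution at time $h$, and put

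$$\bar e_i=\sum_{h=1}^H\mathbb E_{x\sim d_h}\big[e_i(x)^+\big].$$

Telescoping gives $V_i(x_1)-J(\pi_i)=\sum_{h=1}^H\sum_{x\in\mathcal X_h}d^{\pi_i}(x)e_i(x)$. Average over $i$ and apply (5) to each $d_h$ with $\eta=\varepsilon/(4H)$. Since $e_i\le1$,

$$\operatorname{avg}V_i(x_1)-J(\sigma_I)\le\frac\varepsilon4+\frac{4CH}{\varepsilon}\operatorname{avg}\bar e_i.$$

Any scores with $z_i\ge\bar e_i$ therefore satisfy condition (b) of Lemma 6 with $\tau=\varepsilon^2/(64CH)$. It remains to find estimable scores that also satisfy (a).

**Reliable intents.** Take

$$z_i=\sum_h\mathbb E\big[(V_i(x)-V_i(x'))^+\big],\qquad x\sim d_h,\quad x'\sim P(\cdot\mid x,\pi_i(x)).$$

Jensen's inequality gives $z_i\ge\bar e_i$. For $i^\star$, the value can drop only when an intent fails, so $z_{i^\star}\le H\zeta\le\tau$. To estimate the term for $h$, follow $\sigma_I$ to time $h$, take a uniform action $a$, and weight the observed drop by $A\,\mathbf 1\{a=\pi_i(x)\}$.

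**Resets.** Use the same score, with $V_i(x')$ replaced by its average over $m=\lceil(H/\tau)^2\rceil$ independent successors. Again $z_i\ge\bar e_i$. Soundness and the variance bound for an average give $z_{i^\star}\le H/\sqrt m\le\tau$. Drawing $m$ successors for each of the $A$ actions serves all hypotheses at once.

**Full models.** Let $\chi_{ij}(x)$ indicate that the residual of hypothesis $i$ at $x$ is positive when computed in the model $(P_j,r_j)$. Take

$$z_i=\max_{j\in[N]}\sum_h\mathbb E_{x\sim d_h}\big[\chi_{ij}(x)e_i(x)\big].$$

The maximum is attained at $j=i^\star$, so $z_i=\bar e_i$ and $z_{i^\star}=0$. All these sums, at most $N^2$ of them, are estimated from the same uniform-action episodes as in the first case.

In each case the samples are bounded by $W=HA$ in absolute value. Hoeffding's inequality and Lemma 6 give the stated bound. ∎
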